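# From Head Dimension to Distribution Collapse: An Exclusion Principle for Generative Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention head that samples from its own attention weights can settle on a few tokens and repeat them indefinitely. Ildiz et al. (2024) found this *winner-takes-all* effect through their context-conditioned Markov chain (CCMC) and analyzed it for two tokens. We show that, for any vocabulary and under a mild nondegeneracy condition, the effect is governed by the rank $r$ of the key-query matrix. First, for arbitrary weights, we characterize the sets of tokens on which no prompt collapses. The criterion takes one linear program per token, and it forces such a set to have at most $r+1$ elements. Second, when the base chain is reversible, as it is for symmetric weights, every prompt collapses almost surely onto at most $r+1$ tokens. With tied keys and queries it collapses onto one. These bounds are attained and do not depend on the vocabulary size or the temperature. Finally, we determine their limits. A non-reversible head of rank two can generate nearly uniform text from a suitable prompt, and two heads of rank at most two can avoid collapse on every prompt.

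## 1 Introduction

Long generations from language models often degenerate into repetition (Holtzman et al., 2020). Ildiz et al. (2024) proposed a mechanism for this. A single attention head generates text like a Markov chain whose transitions are reweighted by the current token counts, so frequent tokens reinforce themselves. In their experiments, one or two tokens take over the trajectory. Their analysis covers two tokens with identical queries, and they name the regime where the dimension is far below the vocabulary size as an open direction.

Actual heads operate in this regime, with dimension near one hundred and tens of thousands of tokens. Self-reinforcement alone does not decide what happens there, because a head can also favor tokens unlike its query and thereby protect rare ones. We therefore ask:

> **Q:** Which attention heads collapse, and how many tokens can a head of a given dimension keep alive?

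Our main result is an exclusion principle: a head of rank $r$ sustains at most $r+1$ tokens, in the following precise senses.

- **An exact criterion and a sharp bound for all weights (Sec 3).** No prompt over a token set collapses if and only if the set satisfies an explicit *minimum principle*. Such a set has at most $r+1$ tokens. Avoiding collapse on a vocabulary of size $K$ thus requires head dimension at least $K-1$.
- **Winner-takes-all from every prompt (Sec 4).** For reversible heads, almost surely at most $r+1$ tokens survive, whatever the prompt. For symmetric weights, $r$ can be replaced by the number of negative eigenvalues.
- **The role of asymmetry and of multiple heads (Sec 5).** Without reversibility, a rank-two head can keep all $K$ tokens alive from particular prompts. With a second head, embedding dimension three suffices to do so from all prompts.

The bound does not follow from counting equations. The exponentiated logit matrix can have full rank when $r=1$, and equilibria supported on all $K$ tokens exist when $r=2$. The obstruction is dynamical, and it comes from the convexity of the exponential in the softmax.

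## 2 Setup: Self-Attention and Token Survival

**Notation.** Let $[K]=\{1,\dots,K\}$. Let $\Delta$ be the probability simplex in $\mathbb R^K$ and $\mathcal V$ the space of vectors whose entries sum to zero. We write $\mathbf 1(\cdot)$ for an indicator, $\mathbf 1$ for the all-ones vector, and $M_J$ for a principal submatrix. The constant $C$ may change from line to line.

### 2.1 Attention-based Token Generation

A head consists of embeddings $e_1,\dots,e_K\in\mathbb R^d$ and a key-query matrix $W\in\mathbb R^{d\times d}$. Its rank $r=\operatorname{rank}W$ is at most the head dimension. For a query $i$ and a key $j$, put
$$L_{ij}=e_j^\top We_i,\qquad P_{ij}=\exp(L_{ij}).$$
Generation starts from a prompt $x_1,\dots,x_N$. Let $S_j(t)$ count the occurrences of $j$ among $x_1,\dots,x_t$, and let $m(t)=S(t)/t$. For $t\ge N$, given the history $\mathcal F_t$,
$$\mathbb P(x_{t+1}=j\mid\mathcal F_t)=\frac{P_{x_tj}\,S_j(t)}{(PS(t))_{x_t}}.\tag{1}$$
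This is the CCMC, or *sampling-from-softmax*, of Ildiz et al. (2024). Its *base chain* is $P$ with normalized rows. The rule makes sense for every $d$, so we do not need linearly independent embeddings. Only tokens of the prompt are ever generated.

**Definition 2.1.** A token of the prompt *dies* if $m_j(t)\to0$, and *persists* if $\liminf_t m_j(t)>0$. A nonempty set $T\subseteq[K]$ is *sustainable* if, for every prompt whose tokens lie in $T$, almost surely no token of the prompt dies.

Duplicating a token inflates the number of survivors without changing the model. The next assumption, in force throughout Sections 3 and 4, rules this out.

**Assumption 2.2.** There is no *neutral pair*, that is, no $i\ne j$ with $P_{ii}=P_{ij}$ and $P_{jj}=P_{ji}$.

For every $W\neq0$, this holds for almost every choice of embeddings.

### 2.2 Log-counts Are Linear

For $c\in\mathbb R^K$, define the *fitness* of token $j$ by $f_j(c)=\sum_i c_iP_{ij}$. Give each query a nondecreasing *clock*
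$$c_i(t)=\sum_{s=N}^{t-1}\frac{\mathbf 1(x_s=i)}{(PS(s))_i}.$$

**Lemma 2.3.** *For every token $j$ of the prompt,*
$$\log S_j(t)=\log S_j(N)+f_j(c(t))+\zeta_j(t),$$
*where $\zeta_j(t)$ converges almost surely and $\mathbb E\sup_t\zeta_j(t)^2$ is at most an absolute constant.*

The proof is in Appendix A. The lemma holds whether or not the frequencies converge, which is what lets us treat arbitrary weights.

## 3 Arbitrary Weights: When Can a Head Avoid Collapse?

**Definition 3.1.** A set $T$ satisfies the *minimum principle* if for each $j\in T$ there is a probability vector $a^j$ on $T$ with
$$\sum_{l\in T}a^j_lP_{il}<P_{ij}\qquad\text{for all } i\in T\setminus\{j\}.\tag{MP}$$

In words, every query other than $j$ prefers $j$ to one fixed mixture of tokens. This is one linear program for each $j$. Its dual says that the least fit token is always one of those supplying the queries.

**Theorem 3.2.** *For any head and any nonempty $T\subseteq[K]$, the following are equivalent.*

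1. *$T$ is sustainable.*
2. *For every prompt over $T$, almost surely all its tokens persist.*
3. *$T$ satisfies (MP).*

*If these fail, then for every $\delta>0$ there is a prompt over $T$ in which a specified token dies with probability at least $1-\delta$.*

Condition (MP) concerns $P$, whose rank is uncontrolled. Jensen's inequality transfers it to $L$, and this gives the exclusion principle.

**Theorem 3.3 (Exclusion principle).** *A sustainable set of a head of rank $r$ has at most $r+1$ tokens. For every $r\geq 1$, some head attains this bound.*

Thus any $r+2$ tokens contain a collapsing prompt, for every choice of weights and at every temperature. By averaging over such sets, we find a few tokens that eliminate a fixed fraction of the whole vocabulary.

**Corollary 3.4.** *Let $W\ne0$ have rank $r$ and let $K\ge r+2$. For almost every choice of embeddings there are sets $J\subseteq T\subseteq[K]$ with*
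$$|J|\le r+1,\qquad |T|\ge\frac{K}{(r+2)2^{r+1}},$$
*and with the following property. For every $\delta>0$ there is a prompt with token set $T$ from which, with probability at least $1-\delta$, the tokens in $J$ persist and all the others die.*

There is also a geometric obstruction that applies to every prompt.

**Proposition 3.5.** *If the key $W^\top e_j$ of a prompt token lies in the convex hull of the keys of the other prompt tokens, then $j$ dies almost surely.*

In particular, at most two tokens survive when $r=1$. For a fixed $W$, a fixed prompt and independent standard Gaussian embeddings, the expected number of surviving tokens is $O_r((\log K)^{(r-1)/2})$. Indeed, this bounds the expected number of vertices of the hull (Raynaud, 1970). The proofs for this section are in Appendix B.

## 4 Winner-Takes-All from Every Prompt

Call a head *reversible* if its base chain is reversible. Equivalently, $A_{ij}=\rho_iP_{ij}$ is symmetric for some positive vector $\rho$. This covers every symmetric $W$, and it is preserved by adding an arbitrary bias to the logits of each key.

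Let $\nu$ be the largest dimension of a subspace of $\mathcal V$ on which $z^\top Lz$ is negative definite. We have $z^\top Lz=w^\top Ww$ with $w=\sum_i z_ie_i$. Hence $\nu\le r$, and $\nu$ is at most the number of negative eigenvalues of $W+W^\top$.

**Theorem 4.1.** *For a reversible head and any prompt, $m(t)$ converges almost surely to a random limit $m^*$ with*
$$|\operatorname{supp}m^*|\le\nu+1\le r+1.$$
*Moreover, almost surely every token $j$ of the prompt satisfies*
$$\frac{\log S_j(t)}{\log t}\longrightarrow\sum_i\frac{m^*_iP_{ij}}{(Pm^*)_i}.$$
*For every symmetric $W$ with $k$ negative eigenvalues, there are embeddings and a prompt with exactly $k+1$ survivors.*

The proof is in Appendix C. Sampling noise drives the trajectory away from unstable equilibria, so $A$ has only one positive eigenvalue on the surviving tokens. The entrywise logarithm of such a matrix is strictly negative definite on zero-sum vectors. Each survivor after the first therefore uses up one negative direction of $W$.

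By (1), the perplexity of the next-token law is asymptotically at most $\nu+1$. For tied keys and queries we get the following.

**Corollary 4.2.** *If $W=UU^\top$ and the vectors $U^\top e_j$ are distinct, then from every prompt the frequency of a single token tends to $1$ almost surely.*

The example of Ildiz et al. (2024, Lemma 5.3) has both rows of $P$ equal to $(1-p,p)$, with $p<1/2$. It is reversible with $\nu=0$. Since no growth exponent can exceed one, Theorem 4.1 shows that token 1 wins. Almost surely, token 2 has frequency $t^{-q+o(1)}$ with their exponent $q=1-p/(1-p)$.

## 5 The Role of Asymmetry and of Multiple Heads

Theorem 3.3 covers all heads and produces some collapsing prompt. Theorem 4.1 covers reversible heads and all prompts. No bound independent of $K$ covers all heads and all prompts, even for the perplexity.

**Theorem 5.1.** *For every $K\geq2$ and $\delta>0$, there are a head of rank two without neutral pairs and a prompt such that the following holds with probability at least $1-\delta$. The frequencies converge to $\mathbf 1/K$, and eventually all next-token probabilities lie within $\delta/K$ of $1/K$.*

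The exclusion principle is also specific to a single softmax. In a *two-head model*, the next-token law is the average of two laws of the form (1) with shared embeddings.

**Theorem 5.2.** *For every $K$ there is a two-head model with $d=3$ and head ranks $2$ and $1$ in which, from every prompt, almost surely all prompt tokens persist.*

So a task that requires rank $K-1$ from one head needs only total rank three from two. Both constructions are in Appendix D.

## 6 Related Work

**Long-run behavior of attention.** The closest work is Ildiz et al. (2024), which introduced the model and the phenomenon. Fu et al. (2021) study repetition in ordinary Markov models. Blumer et al. (2026) consider transformers with an output softmax, proving convergence at high temperature and giving a non-convergent example. Their next-token probabilities are bounded below, so no token dies. Xu and Fang (2026) relate repetition to a long-context Markov limit. To our knowledge, no earlier work bounds the number of surviving tokens by the head dimension or characterizes the heads that never collapse.

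**Reinforced random walks.** The process (1) is a vertex-reinforced random walk. For symmetric weights, Pemantle (1992) proved convergence under nondegeneracy conditions and showed that an interior limit requires exactly one positive eigenvalue. Benaïm (1997) developed the stochastic approximation approach. Benaïm and Tarrès (2011) described stable equilibria, and growth exponents near strictly stable ones. These results allow any number of survivors.

We use several tools from this literature. The martingale behind Lemma 2.3 is standard (see Tarrès, 2004). Lemmas C.1–C.3 are versions of the results of Pemantle and Benaïm, with Łojasiewicz's inequality used as in Tadić (2015). We prove them because we do not assume nondegenerate equilibria. The matrix fact in Lemma C.4 is essentially due to Bapat (1988) and Reams (1999).

**Competitive exclusion.** In ecology, the number of coexisting species is classically bounded by the number of limiting factors (Levin, 1970). Nonlinear responses can break this bound (Armstrong and McGehee, 1980). Here the linear principle would involve $\operatorname{rank}P$, which is typically $K$. Our criterion is related to linear-programming and invasion tests for permanence (Jansen, 1987; Hofbauer and Schreiber, 2022). Its linear algebra parallels the maximum principles of potential theory (Kishi, 1963) and hidden Minkowski matrices (Pang, 1979).

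**Rank bottlenecks.** Yang et al. (2018) and Bhojanapalli et al. (2020) show that low rank restricts the distributions a softmax can represent, and the former use mixtures of softmaxes as a remedy. Demeter et al. (2020) show that tokens inside the convex hull of the embeddings receive limited probability. Theorem 3.3, Theorem 5.2 and Proposition 3.5 are counterparts of these one-step phenomena for entire generations.

## 7 Discussion

The winner-takes-all effect of self-attention has an architectural cause. Once the vocabulary exceeds the head dimension by two, no choice of weights without neutral pairs prevents collapse on all prompts. For reversible heads, the dimension bounds the number of winners on every prompt.

Our results are asymptotic and concern the model (1), which has no positional encoding, MLP or output softmax. The constructions of Section 5 are finely tuned. The first has very weak restoring forces, and the second uses weights exponential in $K$. We leave three questions open: (1) whether the fraction in Corollary 3.4 can be made polynomial in $1/r$, (2) how many tokens survive for a typical non-reversible head, and (3) how fast collapse occurs with a finite context window.

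## Appendix A: Proof of Lemma 2.3

Let $p_j(s)=\mathbb P(x_{s+1}=j\mid\mathcal F_s)$. The martingale
$$M_j(t)=\sum_{s=N}^{t-1}\frac{\mathbf 1(x_{s+1}=j)-p_j(s)}{S_j(s)}$$
satisfies
$$\mathbb EM_j(t)^2\le\mathbb E\sum_s\frac{\mathbf 1(x_{s+1}=j)}{S_j(s)^2}\le\sum_{k\geq1}k^{-2}.$$
It therefore converges almost surely, and Doob's inequality bounds $\mathbb E\sup_tM_j(t)^2$. Next,
$$\sum_{s=N}^{t-1}\frac{\mathbf 1(x_{s+1}=j)}{S_j(s)}=\sum_{k=S_j(N)}^{S_j(t)-1}\frac1k$$
exceeds $\log(S_j(t)/S_j(N))$ by a nondecreasing quantity in $[0,1]$. Hence
$$\log S_j(t)=\log S_j(N)+\sum_{s=N}^{t-1}\frac{p_j(s)}{S_j(s)}+\zeta_j(t),\tag{2}$$
with $\zeta_j$ as claimed. This holds for any sampling rule. Under (1), the sum equals $f_j(c(t))$. ∎

We record two facts about the clocks. Let $P_-$ and $P_+$ be the smallest and largest entries of $P$. For $N\le s<t$,
$$\frac1{P_+}\sum_{v=s}^{t-1}\frac{\mathbf 1(x_v=i)}v\le c_i(t)-c_i(s)\le\frac1{P_-}\sum_{v=s}^{t-1}\frac{\mathbf 1(x_v=i)}v.\tag{3}$$
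Summation by parts gives
$$\sum_{v=s}^{t-1}\frac{\mathbf 1(x_v=i)}v=\sum_{v=s}^{t-2}\frac{m_i(v)}{v+1}+m_i(t-1)-\frac{S_i(s-1)}s.\tag{4}$$

## Appendix B: Proof of Theorems in Section 3

### B.1 The Minimum Principle

A *violation* in $T$ is a pair $(c,j)$ such that $j\in T$, the vector $c\ge0$ is nonzero and supported in $T\setminus\{j\}$, and $f_j(c)\le f_l(c)$ for all $l\in\operatorname{supp}c$.

**Lemma B.1.** *A set satisfies (MP) if and only if it has no violation. In particular, (MP) passes to subsets. If $J$ satisfies (MP), then $P_J$ is invertible, and the vector $c^J$ supported on $J$ with $f_l(c^J)=1$ for all $l\in J$ is positive on $J$.*

*Proof.* Singletons satisfy (MP) and have no violation. For larger $T$, apply the minimax theorem to the matrix $(P_{ij}-P_{il})_{i\ne j,\,l}$. It shows that (MP) fails at $j$ exactly when $j$ minimizes $f(c)$ over $T$ for some nonzero $c\ge0$ supported in $T\setminus\{j\}$. Such a pair is a violation. Conversely, given a violation $(c,j)$, some minimizer of $f(c)$ over $T$ lies outside $\operatorname{supp}c$, and (MP) fails there.

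Now let $J$ satisfy (MP). Suppose $y\ne0$ is supported on $J$ and $f(y)$ is constant on $J$. The positive and negative parts of $y$ then have the same fitness minimizers in $J$. If both parts were nonzero, a minimizer would lie outside one of their supports, which is a violation. So $y$ has one sign, say $y\geq0$. It has no zero entry $y_j$ in $J$, since otherwise $(y,j)$ is a violation. The constant value of $f(y)$ is therefore positive. Both remaining claims follow. ∎

For $J$ satisfying (MP) and $j\notin J$, define the *invasion exponent* $\lambda_j(J)=f_j(c^J)>0$.

**Lemma B.2.** *Let $T$ be a minimal set failing (MP). Then $T=J\cup\{j\}$, where $J$ satisfies (MP) and $\lambda_j(J)\le1$. If $\lambda_j(J)=1$, there is a probability vector $a$ on $J$ with $\sum_la_lP_{il}=P_{ij}$ for all $i\in J$.*

*Proof.* Choose $j$ occurring in a violation, and put $J=T\setminus\{j\}$ and $\lambda=\lambda_j(J)$. By minimality, every violation $(c,j)$ has $\operatorname{supp}c=J$.

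Suppose $\lambda\ge1$ and take any such $c$. Let $\theta>0$ be the largest number with $c'=c-\theta c^J\ge0$. For $l\in J$,
$$f_j(c')-f_l(c')=f_j(c)-f_l(c)-\theta(\lambda-1)\le0.$$
The support of $c'$ is smaller than $J$, so $c'=0$. Thus every violation at $j$ is a multiple of $c^J$, and $\lambda=1$.

In particular, no $c\ge0$ supported on $J$ has $f_j(c)<f_l(c)$ for all $l\in J$. By the minimax theorem, some probability vector $a$ on $J$ satisfies $\sum_la_lP_{il}\le P_{ij}$ for all $i\in J$. Weighting these inequalities by $c^J_i>0$ and summing gives $1$ on both sides. They are therefore all equalities. ∎

### B.2 Persistence and Extinction

Write $u_j=\log S_j$ and $\operatorname{osc}_Ju=\max_Ju-\min_Ju$.

**Lemma B.3.** *Let $J$ be a set of prompt tokens satisfying (MP), and let $B\ge1$. Consider a trajectory on which $\operatorname{osc}_Ju(N)\le B$ and, for $N\le t\le t_1$,*
$$\max_{j\in J}|\zeta_j(t)|\le B,\qquad\sum_{i\notin J}c_i(t)\le B.$$
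*Then $\operatorname{osc}_Ju(t)\le CB$ for these $t$, where $C$ depends only on $P$.*

*Proof.* Assume $|J|\ge2$. As (MP) is strict, we may take every $a^j$ positive on $J$, with all the inequalities holding by a margin $\gamma>0$. Fix $D>0$ so large that
$$(\gamma+P_+)e^{-D}/P_-\le\gamma/P_+.$$

Fix $j\in J$ and $t\le t_1$, and put $\phi=u_j-\sum_la^j_lu_l$. Let $s$ be the last time in $[N,t]$ at which $u_j\ge\max_Ju-B-D$. This time exists, and $\phi(s)\ge-B-D$. For $s<v\le t$ we have $m_j(v)\le e^{-D}$.

Let $\tau=\log(t/s)$ and $\hat c=c(t)-c(s)$. By (3) and (4),
$$\sum_i\hat c_i\ge\tau/P_+,\qquad\hat c_j\le(2+e^{-D}\tau)/P_-.$$
In Lemma 2.3, the coefficient of $c_i$ in $\phi$ is at least $\gamma$ for $i\in J\setminus\{j\}$, and at least $-P_+$ otherwise. Hence
$$\phi(t)-\phi(s)\ge\gamma\sum_i\hat c_i-(\gamma+P_+)(\hat c_j+B)-4B\ge-CB.$$
So $\phi(t)\ge-CB$ for every $j\in J$. If $j$ minimizes $u(t)$ on $J$, then $-\phi(t)\ge(\min_la^j_l)\operatorname{osc}_Ju(t)$, which proves the claim. ∎

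**Lemma B.4.** *Let $J$ satisfy (MP), and let $R$ be a set disjoint from $J$ with $\lambda_j(J)<1$ for all $j\in R$. Take a prompt with $n$ copies of each token in $J$ and one copy of each token in $R$. For every $\delta>0$ and all large $n$, with probability at least $1-\delta$ the tokens in $J$ persist and those in $R$ die.*

*Proof.* By Lemma 2.3, there is $B\ge1$, independent of $n$, such that $\sup_{j,t}|\zeta_j(t)|\le B$ with probability at least $1-\delta$. We work on this event. All constants below are independent of $n$.

Let $t_1\le\infty$ be the first time at which $\sum_{i\in R}c_i>1/2$. For large $n$ the increments of this sum are at most $1/2$, so Lemma B.3 applies up to $t_1$. Put $U(t)=\max_Ju(t)-\log n$. Lemma 2.3 gives
$$\sum_{i\in J}c_i(t)P_{il}=U(t)+O(1)\qquad(l\in J).$$
Inverting $P_J$, we get $c_i(t)=U(t)c^J_i+O(1)$ for $i\in J$. Hence, for $j\in R$ and $t\le t_1$,
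$$u_j(t)=\lambda_j(J)U(t)+O(1),\qquad\text{so}\qquad m_j(t)\le Ct^{\lambda_j(J)-1}.$$
If $t_1$ were finite, (3) and (4) would give $c_j(t_1)\le CN^{\lambda_j(J)-1}$ for all $j\in R$. For large $n$ this contradicts the definition of $t_1$. So $t_1=\infty$ and the tokens in $R$ die. Those in $J$ persist because $\operatorname{osc}_Ju$ is bounded. ∎

**Lemma B.5.** *Let $T$ be the token set of the prompt, let $j\in T$, and let $a$ be a probability vector on $T\setminus\{j\}$. Suppose $P_{ij}\le\sum_la_lP_{il}$ for all $i\in T$, with strict inequality for some $i_0\in\{j\}\cup\operatorname{supp}a$. Then $j$ dies almost surely.*

*Proof.* By Lemma 2.3, there are $\gamma>0$ and a finite random $C$ with
$$m_j(t)\le Ce^{-\gamma c_{i_0}(t)}\prod_lm_l(t)^{a_l}.$$
If $c_{i_0}(t)\to\infty$, then $j$ dies. Otherwise (3) and Kronecker's lemma give $m_{i_0}(t)\to0$. Then either $i_0=j$ or the product tends to zero, and again $j$ dies. ∎

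### B.3 Proof of Theorem 3.2

Assume statement 3. The token set $J$ of any prompt over $T$ satisfies (MP). Almost surely Lemma B.3 applies for all times with some finite $B$, so all tokens persist. Thus 3 implies 2. Clearly 2 implies 1.

Suppose 3 fails, and take a minimal failing subset $J\cup\{j\}$ as in Lemma B.2. If $\lambda_j(J)<1$, Lemma B.4 gives the required prompt. Otherwise take $a$ from Lemma B.2 and any prompt with token set $J\cup\{j\}$.

- If $|J|\ge2$, each pair $\{j,l\}$ with $l\in J$ satisfies (MP), so $P_{jl}>P_{jj}$. By Lemma B.5 with $i_0=j$, token $j$ dies almost surely.
- If $J=\{l\}$, then $P_{ll}=P_{lj}$, so $P_{jl}\ne P_{jj}$ by Assumption 2.2. Apply Lemma B.5 with $i_0=j$. Almost surely $j$ dies if $P_{jl}>P_{jj}$, and $l$ dies if $P_{jl}<P_{jj}$.

In all cases statement 1 fails and the final assertion holds. ∎

### B.4 Proof of Theorem 3.3

Let $T$ be sustainable, so that it satisfies (MP). Define the $T\times T$ matrix
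$$G_{ij}=L_{ij}-\sum_la^j_lL_{il}.$$
Its columns are linear combinations of those of $L_T$, so $\operatorname{rank}G\le r$. For $i\ne j$, Jensen's inequality gives
$$\sum_la^j_lL_{il}\le\log\sum_la^j_lP_{il}<L_{ij}.$$
Thus $G$ has positive off-diagonal entries.

Let $w$ be a stationary law of the stochastic matrix with rows $a^j$. Then $\sum_jw_ja^j=w$, so $Gw=0$. For large $s$, the matrix $G+sI$ is positive and has the nonnegative eigenvector $w$ with eigenvalue $s$. By the Perron–Frobenius theorem, $s$ is its spectral radius and is a simple eigenvalue. Hence $|T|-1=\operatorname{rank}G\le r$.

For sharpness, take $W=-I_r$ and let the embeddings be the $r+1$ vertices of a regular simplex centered at the origin. Then $P$ has a constant diagonal and a larger constant off-diagonal, so (MP) holds with uniform $a^j$. ∎

### B.5 Proof of Corollary 3.4

Almost surely with respect to Lebesgue measure, $We_i\ne0$ for all $i$. Fix $J$, a token $j\notin J$, and such embeddings $(e_i)_{i\in J}$ satisfying (MP). The function
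$$e_j\mapsto\lambda_j(J)=\sum_{i\in J}c^J_i\exp(e_j^\top We_i)$$
is analytic and unbounded, so it equals $1$ only on a null set. By Fubini's theorem, for almost all embeddings no invasion exponent equals $1$. Taking singletons for $J$ shows that Assumption 2.2 then holds.

By Theorems 3.2 and 3.3 and Lemma B.2, every set of $r+2$ tokens contains a pair $(J,j)$ such that $J$ satisfies (MP) and $\lambda_j(J)<1$. Draw an ordered list of $r+2$ distinct tokens uniformly. There are at most $(r+2)2^{r+1}$ choices of positions for $J$ and $j$. One fixed choice therefore succeeds with probability at least $\theta=1/((r+2)2^{r+1})$.

Conditioning on $J$, we find a set $J$ satisfying (MP) for which $R=\{j\notin J:\lambda_j(J)<1\}$ has at least $\theta(K-|J|)$ elements. Put $T=J\cup R$ and apply Lemma B.4. ∎

### B.6 Proof of Proposition 3.5

Write $W^\top e_j=\sum_la_lW^\top e_l$, with $a$ a probability vector on the other prompt tokens. Then $L_{ij}=\sum_la_lL_{il}$. By strict convexity, $P_{ij}\le\sum_la_lP_{il}$, with equality only if $P_{il}=P_{ij}$ for all $l\in\operatorname{supp}a$. Fix such an $l$. Equality at both $i=j$ and $i=l$ would make $\{j,l\}$ a neutral pair. So Lemma B.5 applies. ∎

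## Appendix C: Proof of Theorems in Section 4

We discard the tokens absent from the prompt. This preserves reversibility and cannot increase $\nu$. All prompts in this appendix contain all $K$ remaining tokens.

### C.1 Averaging and Convergence

For $m\in\Delta$, let $Q(m)_{ij}=P_{ij}m_j/(Pm)_i$. Since $Q(m)_{ij}\ge(P_-/P_+)m_j$, the eigenvalue $1$ is simple and there is a unique stationary law $\pi(m)$. Both $\pi(m)$ and
$$Z(m)=(I-Q(m)+\mathbf 1\pi(m)^\top)^{-1}$$
are rational in $m$ with no poles on $\Delta$. Put $F(m)=\pi(m)-m$.

**Lemma C.1.** *For any head, there is a $\mathcal V$-valued process $\xi$ such that $y=m+\xi$ satisfies*
$$y(t+1)=y(t)+\frac{F(m(t))}{t+1},\qquad\mathbb E\sup_{t\ge n}|\xi(t)|^2\le\frac Cn\quad(n\ge N).$$
*The constant depends only on $P$. Almost surely $\xi(t)=O(t^{-1/3})$.*

*Proof.* Let $g_t(i)$ and $h_t(i)$ be the $i$-th rows of $Z$ and $QZ$ at $m(t)$, and let $\delta_i$ be the $i$-th basis vector. Then $g_t(i)-h_t(i)=\delta_i-\pi(m(t))$. Since $m$ moves by $O(1/t)$ per step,
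$$\delta_{x_{t+1}}-\pi(m(t))=[g_t(x_{t+1})-h_t(x_t)]+[h_t(x_t)-h_{t+1}(x_{t+1})]+O(1/t).$$
The first bracket is a bounded martingale difference. Summing the second by parts shows that
$$\xi(t)=\sum_{s\ge t}\frac{\delta_{x_{s+1}}-\pi(m(s))}{s+1}$$
is a martingale tail plus $O(1/t)$. Doob's inequality gives the moment bound. The Borel–Cantelli lemma along powers of two gives the almost sure bound. The recursion follows from $m(t+1)-m(t)=(\delta_{x_{t+1}}-m(t))/(t+1)$. ∎

For the rest of this appendix the head is reversible. With $H(m)=m^\top Am$, detailed balance gives $\pi(m)_j=m_j(Am)_j/H(m)$.

**Lemma C.2.** *Almost surely $m(t)$ converges to a zero of $F$.*

*Proof.* Put
$$V=\tfrac12\log H,\qquad G(m)^2=\sum_jm_j\Big(\frac{(Am)_j}{H(m)}-1\Big)^2,\quad G\geq0.$$
Then $\langle\nabla V,F\rangle=G^2$ and $\|F\|_1\le G$ on $\Delta$. Write $G_t=G(m(t))$, and allow constants to be random. By Lemma C.1, for large $t$,
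$$V(y(t+1))-V(y(t))=\frac{G_t^2}{t+1}+O(t^{-4/3}).$$
As $V$ is bounded near $\Delta$, it follows that $V(m(t))$ has a limit $v$, and that
$$\Phi_t:=t^{-1/3}+\sum_{s\ge t}\frac{G_s^2}{s+1}\le|v-V(m(t))|+Ct^{-1/3}.$$

We use the gradient inequality of Łojasiewicz (1963): near any point $w_0$, a real analytic function $g$ satisfies $|g-g(w_0)|^\theta\le C|\nabla g|$ for some $\theta\in[1/2,1)$. Apply it to $g(w)=V(w_1^2,\dots,w_K^2)$ on the unit sphere, where the gradient has norm $2G$. By compactness of $\{g=v\}$, a single pair $(\theta,C)$ works whenever $|g-v|$ is small. Thus, for large $t$,
$$\Phi_t^\theta\le C(G_t+t^{-1/6}),\qquad\Phi_t-\Phi_{t+1}\ge\frac{(G_t+t^{-1/6})^2}{C(t+1)}.$$
By concavity,
$$\Phi_t^{1-\theta}-\Phi_{t+1}^{1-\theta}\ge(1-\theta)\Phi_t^{-\theta}(\Phi_t-\Phi_{t+1})\ge\frac{G_t}{C(t+1)}.$$
Hence $\sum_t\|F(m(t))\|_1/(t+1)<\infty$. So $y(t)$ and $m(t)$ converge, and $F$ vanishes at the limit. ∎

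### C.2 Unstable Equilibria Are Avoided

Let $m^*$ be a zero of $F$ with support $J$. Then $(Am^*)_j=H(m^*)$ for $j\in J$. Call $m^*$ *unstable* if $z^\top Az>0$ for some $z\in\mathcal V$ supported on $J$.

**Lemma C.3.** *Almost surely the limit of $m(t)$ is not unstable.*

*Proof.* We compare two prompts that differ in about $\sqrt n$ tokens. They generate statistically similar continuations, but near an unstable point their frequencies must separate.

*Step 1: reduction.* By Lemma C.2, $\mathbb E\sup_{t\ge n}|m(t)-m(n)|\to0$. Along a deterministic subsequence, the conditional expectations given $\mathcal F_n$ therefore tend to zero almost surely.

Suppose the lemma fails, and take the prefixes of a typical trajectory with an unstable limit. We obtain a deterministic unstable $m^*$ and prompts $X_n$, of lengths $n\to\infty$, such that
$$\mathbb P_{X_n}\big(|m(t)-m^*|\le\varrho\text{ for all }t\ge n\big)\to1\qquad\text{for every }\varrho>0.\tag{5}$$

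*Step 2: an expanding direction.* Let $\mathcal J$ be the derivative of $F$ at $m^*$, acting on $\mathcal V$. For $z\in\mathcal V$ supported on $J$,
$$(\mathcal Jz)_j=m_j^*(Az)_j/H(m^*).$$
These vectors form an invariant subspace. On it, $\mathcal J$ is self-adjoint for the inner product $\sum_{j\in J}z_jz'_j/m^*_j$, with quadratic form $z^\top Az/H(m^*)$. So there is an eigenvector $v$ supported on $J$ with a positive eigenvalue.

Split $\mathcal V=\mathcal V_+\oplus\mathcal V_-$ according to whether the eigenvalues of $\mathcal J$ have positive or nonpositive real part. There are $\kappa>0$ and inner products such that $\langle z,\mathcal Jz\rangle\ge4\kappa|z|^2$ on $\mathcal V_+$ and $\langle z,\mathcal Jz\rangle\le\kappa|z|^2$ on $\mathcal V_-$. Put
$$\|z\|=|z_+|+|z_-|,\qquad\psi(z)=|z_+|-|z_-|,$$
and scale $v$ so that $\psi(v)=1$. Choose $\varrho$ so small that all $m,m'\in\Delta$ within $2\varrho$ of $m^*$ satisfy $m_j\ge m_j^*/2$ on $J$ and
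$$\|F(m')-F(m)-\mathcal J(m'-m)\|\le\kappa\|m'-m\|.$$

*Step 3: trajectories that stay cannot start far apart.* Suppose two trajectories $m,m'$ remain within $2\varrho$ of $m^*$ from a large time $n$ on. Put $D=y'-y$, $\eta=\sup_{t\ge n}(|\xi(t)|+|\xi'(t)|)$ and $h=1/(t+1)$. The map $I+h\mathcal J$ multiplies norms by at least $1+4\kappa h$ on $\mathcal V_+$, and by at most $1+2\kappa h$ on $\mathcal V_-$. Lemma C.1 therefore gives
$$\psi(D(t+1))\ge(1+3\kappa h)\,\psi(D(t))-Ch\eta.$$
Since $D$ is bounded and $\prod_t(1+3\kappa/(t+1))=\infty$, we must have $\psi(D(n))\le C\eta/(3\kappa)$. Consequently,
$$\psi(m'(n)-m(n))\le C\eta.\tag{6}$$

*Step 4: editing the prompt.* Fix $b>0$. Let $X'_n$ have the same length and last token as $X_n$, with its counts shifted by a zero-sum integer vector $b\sqrt n\,v+O(1)$ supported on $J$. Such a prompt exists for large $n$.

Let $\mu$ and $\mu'$ be the laws of the continuations of $X_n$ and $X_n'$. For any continuation, let $\sigma$ be the first time at which its frequencies, *computed with the prompt $X_n$*, are more than $\varrho$ from $m^*$. At a time $t<\sigma$, the counts on $J$ are of order $t$. The ratios of next-token probabilities under $\mu'$ and $\mu$ are then $1+O(b\sqrt n/t)$.

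By the chain rule, the relative entropy of $\mu'$ with respect to $\mu$ up to time $\sigma\wedge t$ is at most $C\sum_{s\ge n}b^2n/s^2\le Cb^2$. Apply data processing to the event $\{\sigma\le t\}$ and let $t\to\infty$. By (5),
$$\mu'(\sigma<\infty)\le\frac{Cb^2+\log2}{\log(1/\mu(\sigma<\infty))}\longrightarrow0.$$
Changing the prompt changes the frequencies of a given continuation by $O(b/\sqrt n)$. So the trajectory from $X_n'$ stays within $2\varrho$ of $m^*$ with probability tending to one.

Now run the two prompts independently. By (6), $\eta\ge b/(C\sqrt n)$ with probability tending to one. But Lemma C.1 gives $\mathbb E\eta^2\le C/n$. The constants do not depend on $b$, so a large $b$ gives a contradiction. ∎

### C.3 From Stability to Dimension

**Lemma C.4.** *If a zero $m^*$ of $F$ is not unstable, its support $J$ has at most $\nu+1$ elements.*

*Proof.* Scale $A$ so that $H(m^*)=1$. Write any $w$ supported on $J$ as $w=sm^*+z$, with $s=\mathbf 1^\top w$ and $z\in\mathcal V$. Then $w^\top Aw=s^2+z^\top Az\le s^2$. So $\mathbf 1\mathbf 1^\top-A_J$ is positive semidefinite, and
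$$A_{ij}=1-\langle g_i,g_j\rangle\qquad(i,j\in J)$$
for some vectors $g_i$. Since $A_{ii}>0$, we have $|g_i|<1$. The $g_i$ are distinct, because $g_i=g_j$ would make $\{i,j\}$ a neutral pair.

Let $z\in\mathcal V$ be supported on $J$. As $L_{ij}=\log A_{ij}-\log\rho_i$, the power series of the logarithm gives
$$z^\top Lz=\sum_{i,j}z_iz_j\log(1-\langle g_i,g_j\rangle)=-\sum_{k\ge1}\frac1k\Big|\sum_iz_ig_i^{\otimes k}\Big|^2.$$
If this vanishes, then $\sum_iz_ip(g_i)=0$ for every polynomial $p$. Interpolation at the distinct points $g_i$ then gives $z=0$. So $z^\top Lz$ is negative definite on a subspace of $\mathcal V$ of dimension $|J|-1$. ∎

### C.4 Proof of Theorem 4.1 and Corollary 4.2

Lemmas C.2–C.4 give convergence and the bound on the support. By (4) and the definition of the clocks, $c_i(t)/\log t\to m^*_i/(Pm^*)_i$. Lemma 2.3 then gives the growth exponents.

For sharpness, equip the negative eigenspace of $W$ with the inner product $-W$, and place $k+1$ embeddings at the vertices of a centered regular simplex. As in Appendix B.4, they satisfy (MP). All of them persist by Theorem 3.2.

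In Corollary 4.2 we have $\nu=0$. There is no neutral pair, because $L_{ii}-L_{ij}-L_{ji}+L_{jj}=|U^\top(e_i-e_j)|^2>0$. ∎

## Appendix D: Proof of Theorems in Section 5

### D.1 Proof of Theorem 5.1

*Construction.* Let $a_i=b_i=i$ for $i\ge2$, and let $a_1=0$. Put $D_0=1$ and
$$D_n=\sum_{|I|=n}\ \prod_{i<j\in I}(a_i-a_j)(b_i-b_j).$$
For $n\ge2$ and large $b_1$, the terms with $1\in I$ have sign $(-1)^{n-1}$ and order $b_1^{n-1}$. The other terms do not depend on $b_1$. Also $D_1=K$. Fix $b_1>K$ so large that $(-1)^{n-1}D_n>0$ for $1\le n\le K$.

Every positive square matrix can be made doubly stochastic by positive row and column scalings (Sinkhorn, 1964). For small $\varepsilon>0$, let $Q_{ij}=\alpha_i\beta_j\exp(\varepsilon a_ib_j)$ be such a scaling. The row and column sums show that we may normalize $\alpha_i=1+O(\varepsilon)$ and $\beta_j=1/K+O(\varepsilon)$.

Take $e_i=(a_i,1,b_i,\log\beta_i)$ and the rank-two matrix $W$ with
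$$L_{ij}=\varepsilon a_ib_j+\log\beta_j.$$
There is no neutral pair, since $(a_i-a_j)(b_i-b_j)\ne0$ for $i\neq j$. At $m^\circ=\mathbf 1/K$ we have $Q(m^\circ)=Q$ and $F(m^\circ)=0$.

*Stability.* In a direction $z\in\mathcal V$, the derivative of $Q(m)_{ij}$ at $m^\circ$ is $KQ_{ij}(z_j-(Qz)_i)$. Differentiating the stationarity equation gives $(I-Q^\top)\,\mathrm d\pi=(I-Q^\top Q)z$. Hence the derivative of $F$ is
$$\mathcal J=Q^\top B,\qquad B=(I-Q^\top)^{-1}(I-Q)\quad\text{on }\mathcal V.$$
Extend $B$ to $\mathbb R^K$ by $B\mathbf 1=\mathbf 1$. Then $B=I+O(\varepsilon)$, and the spectrum of $Q^\top B$ consists of $1$ and the spectrum of $\mathcal J$.

Expand the exponential and apply the Cauchy–Binet formula. For $|I|=|I'|=n$,
$$\det Q[I,I']=\varepsilon^{n(n-1)/2}\Big(\kappa_n\prod_{i<j\in I}(a_i-a_j)\prod_{i<j\in I'}(b_i-b_j)+O(\varepsilon)\Big),$$
where $\kappa_n=K^{-n}/\prod_{k<n}k!$. By Cauchy–Binet again, the sum of the $n\times n$ principal minors of $Q^\top B$ is
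$$\sigma_n=\varepsilon^{n(n-1)/2}(\kappa_nD_n+O(\varepsilon)).$$

For $1\le n\le K$, substitute $s=\varepsilon^{n-1}w$ in the characteristic polynomial $\sum_k(-1)^k\sigma_ks^{K-k}$. The lowest power of $\varepsilon$ occurs exactly at $k=n-1$ and $k=n$. By Hurwitz's theorem, there is an eigenvalue
$$s_n=\varepsilon^{n-1}\Big(\frac{\kappa_nD_n}{\kappa_{n-1}D_{n-1}}+o(1)\Big).$$
For small $\varepsilon$, these are $K$ distinct eigenvalues. The first is the eigenvalue $1$, and the others have negative real parts. Fix such an $\varepsilon$, also small enough that $|Q_{ij}-1/K|<\delta/K$ for all $i,j$.

*Convergence.* Choose an inner product on $\mathcal V$ and $\kappa>0$ with $\langle z,\mathcal Jz\rangle\le-3\kappa|z|^2$. By Lemma C.1, for large $t$ and $m(t)$ in a small ball around $m^\circ$,
$$|y(t+1)-m^\circ|\le\Big(1-\frac\kappa{t+1}\Big)|y(t)-m^\circ|+\frac{C|\xi(t)|}{t+1}.$$
Start from a long prompt with equal counts. With probability at least $1-\delta$, the quantity $\eta=\sup_t|\xi(t)|$ is as small as we wish. Induction then gives $|y(t)-m^\circ|\le(1+C/\kappa)\eta$, so $m(t)$ never leaves the ball. Since $\xi(t)\to0$, the recursion gives $m(t)\to m^\circ$. Hence $Q(m(t))\to Q$. ∎

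### D.2 Proof of Theorem 5.2

*Construction.* Let $b_j=4^{-j}$ and $e_j=(1,b_j,b_j^2)$. Use heads of ranks two and one with
$$L^{(1)}_{ij}=\beta\big(b_ib_j/2-b_j^2\big),\qquad L^{(2)}_{ij}=\beta b_j.$$
Let $T$ be the token set of the prompt. We may assume $|T|\ge2$. For $i\in T$, let $i^+$ be the next larger element of $T$, or $\min T$ if $i=\max T$.

The first head ranks keys by the distance $|b_j-b_i/4|$, so its unique favorite in $T$ is $i^+$ whenever $i\ne\max T$. The unique favorite of the second head is $\min T$. Put
$$R=2^{K+1},\qquad\kappa=5^{-K}/K,\qquad\Lambda=8(R+1)(\log R)/\kappa.$$
Take $\beta$ so large that, for every $T$, these favorites lead by at least $\log\Lambda$ in logits. Whenever $x_s=i$,
$$p_{i^+}(s)\ge\frac12\cdot\frac{\Lambda S_{i^+}(s)}{\Lambda S_{i^+}(s)+s}.\tag{7}$$

*Growth of a rare token.* Let $t$ be a power of two, and let $N_i$ count the times $s\in[t,2t)$ with $x_s=i$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely
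$$N_j\ge\sum_{s=t}^{2t-1}p_j(s)-t^{2/3}$$
for all $j$ and all large such $t$. Call $j\in T$ *rare* if $S_j(t)<2t/\Lambda$. If $i^+$ is not rare, (7) gives $N_{i^+}\ge N_i/4-t^{2/3}$.

Suppose some token is rare. Start from a token that occurs at least $t/K$ times in $[t,2t)$, and follow the cycle $i\mapsto i^+$ until the next token is rare. For large $t$, this produces $i$ such that $N_i\ge\kappa t$ and $j=i^+$ is rare. If $S_j(2t)\le RS_j(t)$, then $\Lambda S_j(s)+s\le2(R+1)t$ on $[t,2t]$. By (2) and (7),
$$\log R\ge\log\frac{S_j(2t)}{S_j(t)}\ge\frac{\kappa\Lambda}{4(R+1)}-o(1)=2\log R-o(1).$$
This is impossible for large $t$. Hence $S_j(2t)>RS_j(t)$.

*Persistence.* Let $\Pi(t)=\prod_{j\in T}m_j(t)$. If some token is rare, then $\Pi(2t)\ge2^{-K}R\,\Pi(t)=2\Pi(t)$. If none is rare, then $\Pi(2t)\ge\Lambda^{-K}$. So $\Pi$ is bounded away from zero along powers of two. Since $m_j(s)\ge m_j(t)/2$ for $t\le s\le2t$, every token of $T$ persists. ∎
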